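# Minimax Regret of Lexicographic Linear Bandits: A Randomized Elimination Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with $m$ objectives ranked by priority and with infinite, changing arm sets in $\mathbb R^d$. Existing guarantees require a bound $\lambda$ on the conflict between objectives, and they grow like $\lambda^{i-1}$ in objective $i$. We determine the minimax rate when a loss is excused only by a strict gain in a more important objective. Up to factors polynomial in $m$ and $\log(dT)$, for every $\lambda\in[1,\infty]$ and $d\ge m+3$, it equals

$$\min\{T,\ d\sqrt{\lambda T},\ d^{2\kappa_m}T^{1-\kappa_m}\},\qquad \kappa_2=\tfrac13,\quad \kappa_m=\frac1{4-2^{3-m}}\ \ (m\ge3).$$

The established priority-based regret has the same minimax dependence on $\lambda$ and $T$. Thus **(i)** when $\lambda$ is known, the price of priorities is $\sqrt\lambda$ at every depth of the hierarchy, and **(ii)** learning remains possible with no assumption on the conflict. In the latter case the optimal exponents of $T$ for $m=2,3,4,5,\dots$ are $\frac23,\frac23,\frac57,\frac{11}{15},\dots$, with limit $\frac34$.

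## 1 Introduction

In a stochastic linear bandit (SLB), an agent repeatedly picks a feature vector and observes a noisy linear reward. In the lexicographic version there are $m$ rewards, and arms are compared by the first objective in which they differ. This order is discontinuous. An invisible difference in one objective can outweigh a large difference in the next.

Recent work controls the discontinuity by assumption: an arm may gain on the optimal arm at most $\lambda$ times what it loses in more important objectives. Under this assumption, Anonymous (n.d.) combines Thompson sampling with hierarchical elimination and obtains regret $\widetilde O(\Lambda^i(\lambda)d^{3/2}\sqrt T)$ in objective $i$, where $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. That paper asks whether $\Lambda^i(\lambda)$ can be removed. The assumption itself is also restrictive for infinite arm sets. On the unit ball it fails for every finite $\lambda$ whenever the first two parameter vectors are linearly independent.

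For the signed regret used there, no sublinear bound can be free of $\lambda$ once $m\ge3$ (Section 3). The obstruction is that signed regret charges the agent for giving up a lower objective even when it gains in a higher one. The priority-based regret of Hüyük & Tekin (2021) does not make this charge. We study that metric together with a stricter one, *uncompensated regret*, which excuses nothing else.

**Table 1: Regret bounds for lexicographic bandits.** Logarithms and polynomial factors in $m$ are omitted.

| Result | Regret | Metric | Needs $\lambda$ | Model |
|---|---|---|---|---|
| Hüyük & Tekin (2021) | $T^{2/3}$ for fixed $K$ | priority-based | No | $K$ arms |
| Anonymous (n.d.) | $\Lambda^i(\lambda)d^{3/2}\sqrt T$ | signed | Yes | SLB |
| Xue et al. (2025a) | $\Lambda^i(\lambda)d\sqrt T$ | signed | Yes | SLB |
| TK-RLE (**Theorem 1**) | $d\sqrt{\lambda T}$ | uncompensated, priority-based | Yes | SLB |
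| TF-RLE (**Theorem 2**) | $d^{2\kappa_m}T^{1-\kappa_m}$ | uncompensated, priority-based | No | SLB |

We prove the following.

- With known $\lambda$, every objective has uncompensated regret $\widetilde O(d\sqrt{m\lambda T})$. The exponential factor is needed only for rounds in which the agent strictly beats the optimal arm in a more important objective.
- With no trade-off assumption, the rate $d^{2\kappa_m}T^{1-\kappa_m}$ is attainable. To our knowledge, this is the first such guarantee for general infinite arm sets and any number of objectives.
- The better of the two bounds is optimal in $d$, $\lambda$ and $T$ simultaneously. For $m\ge4$, even expected priority-based regret cannot be $\widetilde O(T^{2/3})$ in dimension $m+3$.

## 2 Related Work

**Linear Bandits.** The single-objective minimax rate is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Linear Thompson sampling attains $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal & Goyal, 2013), and Gopalan (2027) gives randomized methods with the optimal rate. Our algorithms randomize elimination thresholds rather than parameters. The dimension dependence of our lower bound uses moment matching (Lepski et al., 1999; Cai & Low, 2011). Its use for hiding the optimal value of a linear bandit appears in arXiv:2612.11476, and we prove the version we need.

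**Lexicographic Bandits.** Tekin & Turgay (2018) considered two objectives. Hüyük & Tekin (2021) introduced priority-based regret and obtained a $T^{2/3}$ rate for finitely many arms. Xue et al. (2024) introduced elimination based on $\lambda$. This approach was extended to linear bandits (Xue et al., 2025a) and low-rank bandits (Xue et al., 2026). For Lipschitz bandits, Xue et al. (2025b) give a lower bound on signed regret and treat unknown $\lambda$ when $m=2$.

Three older ideas also enter our proofs. The hard instance builds on the cycles of lexicographic semiorders (Tversky, 1969). Random thresholds are a form of the shifting technique (Hochbaum & Maass, 1985). Our scales follow a square-root recursion like the grids of batched bandits (Perchet et al., 2016).

## 3 Problem Setting

**Notation.** We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. Superscripts $i,j,k$ index objectives. The symbols $c,C$ denote positive absolute constants. Throughout, $m,T\ge2$ and $\kappa_m$ is as in the abstract.

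**Model.** The unknown vectors $\theta^1,\dots,\theta^m\in\mathbb R^d$ have norm at most one, and $\mu^i(x)=\langle\theta^i,x\rangle$. In round $t$ the agent receives a nonempty compact subset $\mathcal A_t$ of the unit ball, which may depend on the past. It plays $x_t\in\mathcal A_t$ and observes $y^i_t=\mu^i(x_t)+\eta_t^i$ for every $i$. Each $\eta_t^i$ is conditionally centered and 1-sub-Gaussian.

Let $x_t^*$ maximize $(\mu^1,\dots,\mu^m)$ lexicographically over $\mathcal A_t$, and put $\Delta_t^i(x)=\mu^i(x_t^*)-\mu^i(x)$. The trade-off condition with parameter $\lambda\ge1$ is

$$-\Delta_t^i(x)\le\lambda\max_{j<i}\Delta_t^j(x)\qquad\text{for all }t,\ i\ge2,\ x\in\mathcal A_t.\tag{1}$$

The value $\lambda=\infty$ means that no condition is imposed.

The signed regret is $R^i(T)=\sum_t\Delta_t^i(x_t)$. To see why it must depend on $\lambda$, take two arms with means $(0,1,0)$ and $(\pm\eta,0,1)$ and Gaussian noise. Under the minus sign, $R^2$ counts pulls of the second arm. Under the plus sign, $R^3$ counts pulls of the first. The instances become indistinguishable as $\eta\to0$, so one of these expected regrets is at least $T/2-o(1)$.

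**Definition 1 (Priority-Based Regret; Hüyük & Tekin, 2021).**
$$P^i(T)=\sum_{t\le T}\Delta_t^i(x_t)\,\mathbb I\{\Delta_t^j(x_t)=0\ \text{for all }j<i\}.$$

**Definition 2 (Uncompensated Regret).**
$$U^i(T)=\sum_{t\le T}g_t^i(x_t),\qquad g_t^i(x)=[\Delta_t^i(x)]_+\,\mathbb I\{\Delta_t^j(x)\ge0\ \text{for all }j<i\}.$$

An agent can evade $P^2,\dots,P^m$ by being slightly suboptimal in objective 1. It cannot evade $U^i$ this way. We always have $P^i\le U^i$, and $R^i\le U^i$ for $i\in\{1,2\}$.

## 4 Algorithms

Both methods are instances of Randomized Lexicographic Elimination (RLE). Let $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t^i=V_t^{-1}\sum_{s<t}x_sy_s^i$. Let $\hat\mu^i_t(x)$ be $\langle\hat\theta_t^i,x\rangle$ clipped to $[-1,1]$. For $\delta\in(0,1)$, define

$$\alpha=1+\sqrt{d\log(1+T/d)+2\log(3m/\delta)},\qquad W=2\alpha^2d\log(1+T/d),\qquad\varepsilon=\sqrt{W/T},$$

$$w_t(x)=\min\{2,\alpha\|x\|_{V_t^{-1}}\},\qquad u_t^i=\hat\mu_t^i+w_t,\qquad l_t^i=\hat\mu_t^i-w_t.$$

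Thus $W=\widetilde O(d^2)$. We assume $\varepsilon\le1$, since otherwise the trivial bound $2T$ suffices. Within a round we drop the subscript $t$. All maximizations are of continuous functions over compact sets, with ties broken measurably.

**Algorithm 1: RLE.** Input: a tolerance $\tau\in[\varepsilon,1]$. In each round:

1. Form the candidate set $\mathcal C\subseteq\mathcal A_t$. If it is empty, play any arm.
2. *(Wide round.)* If $\max_{\mathcal C}w>\tau$, play a candidate of maximum width $w$.
3. *(Narrow round.)* Otherwise draw independent proposals until one is accepted, and play it. A proposal $x$ that passes its test is accepted with probability $a(x)=\min\{1,\varepsilon^2/w(x)^2\}$. Other proposals are rejected.

The two methods differ in their candidate sets, proposals and tests.

### 4.1 Trade-off-Known Method: TK-RLE

An arm $x$ is a candidate if, for all $x'\in\mathcal A_t$,

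$$u^1(x)\ge l^1(x'),\tag{2}$$

$$l^i(x')-u^i(x)\le\lambda\max_{j<i}\{u^j(x)-l^j(x')\}\qquad(2\le i\le m).\tag{3}$$

Condition (3) asks that (1) could hold with $x$ as the optimal arm.

**Algorithm 2: Proposal for TK-RLE.**

1. Set $X^1=\mathcal C$. For $i=2,\dots,m$, draw $\xi^i$ uniformly from $[0,1]$ and set
$$f^i=\max_{X^{i-1}}u^i,\qquad z^i=f^i-\tau\xi^i,\qquad X^i=\{x\in X^{i-1}:u^i(x)\ge z^i\}.$$
2. Put $v^i=u^i+2w$. Call $x\in\mathcal C$ *admissible of rank* $k\in\{2,\dots,m+1\}$ if $v^j(x)\ge z^j$ for $2\le j<k$ and, when $k\le m$, also $v^k(x)\ge f^k+5\tau$.
3. Propose an admissible arm of maximum width. It always passes the test.

Every arm of the nonempty set $X^m$ is admissible, so the proposal exists.

**Theorem 1.** *Suppose (1) holds with $\lambda<\infty$. With probability at least $1-\delta$, TK-RLE satisfies $U^1(T)\le8T\tau$ and, for every $i\in[m]$,*

$$U^i(T)\le C\Big(T\tau+\frac{m\lambda W\log(eT)}{\tau}\Big),\qquad R^i(T)\le16\Lambda^i(\lambda)T\tau .$$

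**Remark 1.** Taking $\tau=\min\{1,\sqrt{m\lambda}\,\varepsilon\}$ gives $U^i(T)=\widetilde O(d\sqrt{m\lambda T})$ for all $i$. Taking $\tau=\varepsilon$ keeps the single-objective rate in objective 1 and the signed bound of Xue et al. (2025a), while giving $U^i(T)=\widetilde O(m\lambda d\sqrt T)$.

### 4.2 Trade-off-Free Method: TF-RLE

Now the candidates are the arms satisfying (2) alone. An arm just below a threshold may be far better in a later objective than every survivor. TF-RLE therefore relaxes its earlier thresholds after each stage, readmitting some eliminated arms. The relaxations have scales

$$\rho_1=\tau,\qquad\rho_i=\tau^{2-2^{2-i}}\quad(i\ge2).$$

These scales are nonincreasing and satisfy $\rho_i^2=\tau^2\rho_{i-1}$ for $i\ge3$. Once the relevant thresholds $z^j$ have been chosen, write

$$X^i(s)=\{x\in\mathcal C:u^j(x)\ge z^j-s\ \text{ for }2\le j\le i\},\qquad F^i(s)=\max_{X^{i-1}(s)}u^i .$$

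**Algorithm 3: Proposal for TF-RLE.**

1. Set $s_1=0$. For $i=2,\dots,m-1$, draw $\xi^i,\zeta^i$ independently and uniformly from $[0,1]$ and set
$$f^i=F^i(s_{i-1}),\qquad z^i=f^i-\tau\xi^i,\qquad s_i=s_{i-1}+\rho_i\zeta^i.$$
2. Propose a maximizer $x$ of $u^m$ on $X^{m-1}(s_{m-1})$. Put $f^m=u^m(x)$ and $\bar s=s_{m-1}+2w(x)$.
3. The proposal passes if
$$F^i(\bar s)-f^i\le\frac{6m(\bar s-s_{i-1})}{\rho_{i-1}}\qquad\text{for all }3\le i\le m.\tag{4}$$

The maximizer defining $f^i$ lies in $X^i(s)$ for all $s\ge s_{i-1}$. Hence every set used is nonempty.

**Theorem 2.** *Let $\tau=\varepsilon^{2\kappa_m}$. On every instance, with probability at least $1-\delta$, TF-RLE satisfies*

$$U^i(T)\le Cm^4\log(eT)\,W^{\kappa_m}T^{1-\kappa_m}\qquad\text{for all }i\in[m].$$

**Remark 2.** The recursion for $\rho_i$ balances two effects. The optimal arm is readmitted after stage $i$ with probability of order $\rho_i/\tau$. By (4), it then exceeds $f^i$ by order $\rho_i/\rho_{i-1}$. The product is $\tau$. For $m\ge3$, setting the last scale $\rho_m$ equal to the statistical accuracy $\varepsilon$ gives $\kappa_m$.

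## 5 Lower Bounds

**Theorem 3.** *Let $d\ge m+3$ and $\lambda\in[1,\infty]$. For every algorithm, each of the following holds on some instance satisfying (1), with a fixed finite arm set and independent standard Gaussian noise:*

$$\text{(a)}\quad\max_i\mathbb E P^i(T)\ge\frac c{m^2}\min\{\sqrt{\lambda T},\,T^{1-\kappa_m}\},$$

$$\text{(b)}\quad\max_i\mathbb E U^i(T)\ge\frac{c\,\min\{T,\ d\sqrt{\lambda T},\ d^{2\kappa_m}T^{1-\kappa_m}\}}{(m\log(dT))^{C}}.$$

**Remark 3.** With $\delta=1/T$, Theorems 1 and 2 also bound expected regret. Together with (b), they prove the minimax formula in the abstract. Together with (a) and $P^i\le U^i$, they show that in each fixed dimension $d\ge m+3$ the minimax priority-based regret is $\widetilde\Theta(\min\{\sqrt{\lambda T},T^{1-\kappa_m}\})$.

## 6 TK-RLE vs. TF-RLE

**Assumptions.** TK-RLE needs a valid $\lambda$, and TF-RLE needs none. Both allow adaptively chosen arm sets. Their analyses use linearity only through the confidence widths of Lemma 1.

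**Implementation.** A narrow round needs at most $2\tau^2/\varepsilon^2$ proposals in expectation. With $K$ arms and the indices computed, a proposal costs $O(mK)$, and checking (3) costs $O(mK^2)$ per round. On infinite sets the maximizations can be nonconvex, and we make no claim of efficiency.

**Theorems.** The two rates cross near $\lambda=(T/d^2)^{1-2\kappa_m}$. Beyond this value, condition (1) does not improve the minimax rate of uncompensated regret.

## 7 Conclusion and Future Work

We have determined the minimax uncompensated regret of lexicographic linear bandits over the whole range of trade-offs. Priorities cost a factor $\sqrt\lambda$ until the rate saturates at $d^{2\kappa_m}T^{1-\kappa_m}$. Three questions remain open: the exact polynomial dependence on $m$, the dependence on $d$ for the weaker metric $P^i$, and efficient implementation on infinite sets.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

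S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Anonymous. Multi-objective bandits with hierarchical preferences: A Thompson sampling approach. Manuscript under review, n.d.

arXiv:2612.11476. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. 2026.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.

D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.

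O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

C. Tekin and E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 2018.

A. Tversky. Intransitivity of preferences. *Psychological Review*, 1969.

B. Xue, J. Cheng, F. Liu, Y. Wang, and Q. Zhang. Multiobjective Lipschitz bandits under lexicographic ordering. *AAAI*, 2024.

B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*, 2025a.

B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, and Q. Zhang. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 2025b.

B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

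## A Analysis of Algorithm 1

Let $\mathcal E_t$ be the event that $l_t^i\le\mu^i\le u_t^i$ on $\mathcal A_t$ for every $i$. Let $\mathbb E_t$ denote expectation given the past and $\mathcal A_t$.

**Lemma 1 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11).** *With probability at least $1-\delta/3$, $\mathcal E_t$ holds for all $t\le T$. Moreover, $\sum_{t\le T}w_t(x_t)^2\le W$ always.*

The first claim includes a union bound over objectives. Note that $W\ge2\log(3m/\delta)\ge1$.

Put $\nu(x)=2w(x)+2w(x^*)$. On $\mathcal E_t$, for every $j$,

$$l^j(x^*)-u^j(x)\ge\Delta^j(x)-\nu(x).\tag{5}$$

If $x^*\in\mathcal C$, then $\nu(x_t)\le4\max\{w(x_t),\tau\}$ in both kinds of round. If this holds in every round, Cauchy–Schwarz gives

$$\sum_t\nu_t(x_t)\le4\sqrt{TW}+4T\tau\le8T\tau.\tag{6}$$

**Lemma 2.** *Let $A\ge1$ and $L>0$. Suppose that on $\mathcal E_t$ we have $x^*\in\mathcal C$, and that the following hold for each $i\ge2$.*

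*(i) In a wide round, $g^i(x_t)\le Lw(x_t)^2/\tau$.*

*(ii) In a narrow round, a proposal $x$ passes with probability at least $1/2$. There are nonnegative random variables $Y,D$ with $\mathbb EY\le A\tau$ and $\Pr(D\le r)\le2mr/\tau$ for all $r>0$ such that, whenever $x$ passes,*
$$g^i(x)\le Y+Lw(x)\,\mathbb I\{D\le4w(x)\}.$$

*Then there is an event of probability at least $1-\delta$ on which every $\mathcal E_t$ holds, $U^1(T)\le8T\tau$, and $U^i(T)\le29HT$ for $i\ge2$, where*
$$H=A\tau+8mL\varepsilon^2\log(eT)/\tau.$$

**Proof.** By (2) and (5), $\Delta^1(x_t)\le\nu(x_t)$. So (6) bounds $U^1$.

Fix $i\ge2$ and a narrow round in which $\mathcal E_t$ holds. If $D\le4w(x)$, then $a(x)w(x)\le\min\{\varepsilon,4\varepsilon^2/D\}$. With $b=8m\varepsilon^2/\tau$,

$$\mathbb E\min\{\varepsilon,4\varepsilon^2/D\}\le\int_0^\varepsilon\min\{1,b/s\}\,ds\le b\log(eT),$$

because $\varepsilon/b\le1/\varepsilon\le\sqrt T$. Hence $\mathbb E[a(x)g^i(x)\mathbb I\{\text{pass}\}]\le H$.

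Let $Z=\mathbb E[a(x)\mathbb I\{\text{pass}\}]$ be the acceptance probability. The accepted arm satisfies

$$\mathbb E_tg^i(x_t)\le H/Z,\qquad \mathbb E_t[1/a(x_t)]=\Pr(\text{pass})/Z\ge1/(2Z).$$

Since $1/a\le1+w^2/\varepsilon^2$, we obtain

$$\mathbb E_tg^i(x_t)\le2H\big(1+\mathbb E_tw(x_t)^2/\varepsilon^2\big).\tag{7}$$

By (i), this also holds in wide rounds.

For adapted variables $G_t\in[0,1]$, convexity gives $\mathbb E_te^{G_t}\le e^{2\mathbb E_tG_t}$ and $\mathbb E_te^{-G_t}\le e^{-\mathbb E_tG_t/2}$. Apply Markov's inequality to the resulting supermartingales, the first with $G_t=g_t^i(x_t)/2$ and the second with $G_t=w_t(x_t)^2/4$. With probability at least $1-2\delta/3$, for all $i$,

$$U^i(T)\le2\sum_t\mathbb E_tg_t^i(x_t)+2\log\frac{3m}\delta,\qquad\sum_t\mathbb E_tw_t(x_t)^2\le2W+8\log\frac3\delta\le6W.$$

With Lemma 1 and (7), this gives $U^i(T)\le28HT+W$. Finally, $W=T\varepsilon^2\le HT$. □

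## B Proof of Theorem 1

Work on $\mathcal E_t$. Condition (1) implies that $x^*$ satisfies (2) and (3), so $x^*\in\mathcal C$. For any $x\in\mathcal C$ and $i\ge2$, apply (3) with $x'=x^*$ and use (5):

$$\Delta^i(x)\le\nu(x)+\lambda\max_{j<i}\{\nu(x)-\Delta^j(x)\}.\tag{8}$$

In particular, $g^i(x)\le2\lambda\nu(x)$. In a wide round this gives $g^i(x_t)\le8\lambda w(x_t)\le8\lambda w(x_t)^2/\tau$.

**Lemma 3.** *In a narrow round, let $D=\min_{2\le j\le m}|z^j-u^j(x^*)|$. Then $\Pr(D\le r)\le2mr/\tau$, and for $i\ge2$ the proposal $x$ satisfies*
$$g^i(x)\le10\tau+12\lambda w(x)\,\mathbb I\{D\le4w(x)\}.$$

**Proof.** Given $f^j$, the threshold $z^j$ is uniform on an interval of length $\tau$. A union bound proves the first claim.

Write $w=w(x)\le\tau$, and let $k$ be a rank of $x$. We may assume $\Delta^j(x)\ge0$ for all $j<i$. Then

$$u^j(x^*)\ge l^j(x)=v^j(x)-4w\qquad(2\le j<i).\tag{9}$$

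If $i\le k$, admissibility gives $v^i(x)\ge f^i-\tau$, and hence

$$\mu^i(x)\ge f^i-5\tau.\tag{10}$$

*Case 1: $D>4w$.* Put $k'=\min\{i,k\}$. For $2\le j<k'$, (9) gives $u^j(x^*)\ge z^j-4w$, which forces $u^j(x^*)\ge z^j$. Thus $x^*\in X^{k'-1}$ and $u^{k'}(x^*)\le f^{k'}$. If $k<i$, then (9) gives $u^k(x^*)\ge f^k+5\tau-4w>f^k$, a contradiction. So $i\le k$, and (10) gives $\Delta^i(x)\le5\tau$.

*Case 2: $w(x^*)>2w$.* Then $x^*$ is not admissible, because $x$ is a widest admissible arm. By (9), $v^j(x^*)\ge v^j(x)$ for $2\le j<i$. If $k<i$, this would make $x^*$ admissible of rank $k$. So $i\le k$. Since $x^*$ is not admissible of rank $i$, we have $v^i(x^*)<f^i+5\tau$. Now (10) gives $\Delta^i(x)\le10\tau$.

*Case 3: $D\le4w$ and $w(x^*)\le2w$.* Here $g^i(x)\le2\lambda\nu(x)\le12\lambda w$. □

Lemma 2 with $A=10$ and $L=12\lambda$ proves the bounds on $U^i$.

For the signed regret, start from $|\Delta^1(x)|\le\nu(x)$. Induction using (8) and (1) gives $|\Delta^i(x)|\le(2\Lambda^i(\lambda)-1)\nu(x)$ on $\mathcal C$. Summing with (6) completes the proof. □

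## C Proof of Theorem 2

**Lemma 4 (Rising-sun inequality).** *Let $F:[s_0,\infty)\to[-1,2]$ be nondecreasing and let $\beta>0$. The set of $s$ such that $F(s+r)-F(s)>\beta r$ for some $r>0$ has measure at most $3/\beta$.*

**Proof.** The function $G(s)=\sup_{r\ge0}\{F(s+r)-\beta r\}$ is nondecreasing with values in $[-1,2]$, so $\int G'\le3$. Let $s$ be a continuity point of $F$ in the stated set. Then $G(s)>F(s)$, so small values of $r$ do not affect the supremum. Hence $G(s+r)=G(s)+\beta r$ for small $r>0$. Thus $G'=\beta$ almost everywhere on the set. □

**Lemma 5.** *Algorithm 3 satisfies condition (ii) of Lemma 2 with $A=50m^4$ and $L=24m/\rho_{m-1}$.*

**Proof.** *Passing the test.* In a narrow round, $u^i\in[-1,2]$ on $\mathcal C$. Fix $i\ge3$ and condition on $\xi^2,\dots,\xi^{i-1}$ and $\zeta^2,\dots,\zeta^{i-2}$. This fixes the nondecreasing function $F^i$ on $[s_{i-2},\infty)$, while $s_{i-1}$ remains uniform on an interval of length $\rho_{i-1}$. By Lemma 4 with $\beta=6m/\rho_{i-1}$, the $i$-th inequality in (4) fails with probability at most $1/(2m)$. The lemma covers all $r$ at once, so the dependence of $\bar s$ on the draws is harmless. A union bound gives passing probability at least $1/2$.

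*Bounding the loss.* Suppose $x$ passes and $\Delta^j(x)\ge0$ for all $j<i$. For $2\le j<i$,

$$u^j(x^*)\ge u^j(x)-2w(x)\ge z^j-\bar s,$$

so $x^*\in X^{i-1}(\bar s)$. Also $\mu^i(x)\ge f^i-\tau-\bar s$ and $\bar s\le m\tau$. Therefore

$$g^i(x)\le(m+1)\tau+[u^i(x^*)-f^i]_+.\tag{11}$$

For $i=2$ the last term vanishes, and we take $Y=(m+1)\tau$ and $D=\tau$. For $i\ge3$, set

$$D=\min_{2\le j<i}|z^j-s_{i-1}-u^j(x^*)|.$$

Each $\xi^j$ is independent of $(f^j,s_{i-1})$, so $\Pr(D\le r)\le2mr/\tau$.

Let $\sigma=\bar s-s_{i-1}$. If $D>\sigma$, then $x^*\in X^{i-1}(s_{i-1})$ and the last term of (11) vanishes. Otherwise, (4) bounds that term by $6m\sigma/\rho_{i-1}$. Since $\sigma\le m\rho_i+2w(x)$, either $\sigma\le2m\rho_i$ or $\sigma\le4w(x)$. The required inequality therefore holds with

$$Y=(m+1)\tau+\frac{12m^2\rho_i}{\rho_{i-1}}\,\mathbb I\{D\le2m\rho_i\}.$$

Finally, $\mathbb EY\le(m+1)\tau+48m^4\rho_i^2/(\tau\rho_{i-1})\le50m^4\tau$. □

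On $\mathcal E_t$, the optimal arm satisfies (2). In a wide round, $g^i(x_t)\le2\le Lw(x_t)^2/\tau$, because $L\ge24m/\tau$. So Lemma 2 applies. The choice of $\tau$ gives $\varepsilon^2=\tau^2\rho_{m-1}$ for every $m\ge2$. Hence $H\le Cm^4\tau\log(eT)$, and $T\tau=W^{\kappa_m}T^{1-\kappa_m}$. □

## D Proof of Theorem 3

We may allow $\|x\|\le\beta_1$ and $\|\theta^i\|\le\beta_2$, with $\beta_1,\beta_2\ge1$, if we divide the resulting lower bound by $\beta=\beta_1\beta_2$. Indeed, the normalized instance can be simulated by dividing rewards by $\beta$ and adding $\mathcal N(0,1-\beta^{-2})$ noise. This scaling preserves (1). When $\lambda=\infty$, all checks of (1) below are omitted.

### D.1 Two Building Blocks

**Lemma 6 (Counter).** *For $M\ge1$ and an integer $r\ge1$, there is a lexicographically increasing sequence $c_0,c_1,\dots$ of at least $\frac14M^{1-2^{-r}}$ points in $[0,1]^r$ with the following properties. Every nonzero coordinate difference has magnitude at least $M^{-1/2}$. If $\gamma_k$ is the first nonzero coordinate of $c_k-c_{k-1}$, then $\sum_k1/\gamma_k\le rM$.*

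**Proof.** Set $N_0=1$, $b_j=\lfloor\sqrt{M/N_{j-1}}\rfloor$ and $N_j=N_{j-1}b_j$. Inductively, $N_j\le M$, $b_j\ge1$, and

$$N_j\ge\tfrac12\sqrt{MN_{j-1}}\ge\tfrac14M^{1-2^{-j}}.$$

List the grid $\prod_j\{0,1/b_j,\dots,(b_j-1)/b_j\}$ in lexicographic order. Its spacings are at least $M^{-1/2}$. At most $N_j$ steps first change coordinate $j$, and each has $\gamma_k=1/b_j$. These steps contribute at most $N_jb_j=N_{j-1}b_j^2\le M$. □

For a finite set of vectors $\mathcal V$, write $\operatorname{val}(\vartheta)=\max_{v\in\mathcal V}\langle\vartheta,v\rangle$. A query at $v\in\mathcal V$ returns $\langle\vartheta,v\rangle+\mathcal N(0,1)$. An *$(n,h)$-switch* consists of $\mathcal V$ and finitely supported priors $\Pi_0,\Pi_1$ such that:

- $\operatorname{val}\le0$ under $\Pi_0$, and $\operatorname{val}\ge h$ under $\Pi_1$;
- for every adaptive procedure making at most $n$ queries, the two output laws are within total variation $0.1$.

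The switch is *strong* if $\operatorname{val}\le-h$ under $\Pi_0$ and the total variation is at most $1/(20T^2)$.

By Pinsker's inequality, $\mathcal V=\{1\}$ with $\vartheta=0$ or $\vartheta=h$ is a switch whenever $nh^2\le10^{-4}$. We call it the *scalar switch*.

**Lemma 7 (Strong switch).** *Let $J=\lceil\log(100dT^2)\rceil$ and let $p$ be an integer with $32J^4\le p\le d$. If $0<h\le1$ and $nh^2\le p^2/(128J^2)$, there is a strong $(n,h)$-switch in $\mathbb R^{p+1}$ with $\|v\|\le\sqrt2$ and $\|\vartheta\|\le12J^{3/2}$.*

**Proof.** Let $Z=\mathrm{Bin}(2J,\frac12)-J$. Let $Q_0,Q_1$ be its laws conditioned on being even and odd, and put $e_b=\mathbb E_{Q_b}|Z|$. The second difference of $|z|$ is $2\,\mathbb I\{z=0\}$, so summation by parts gives

$$e_1-e_0=4^{1-J}\binom{2J-2}{J-1}\ge\frac1{2\sqrt J}.$$

Draw $Z_1,\dots,Z_p$ independently from $Q_b$. With $a=8h\sqrt{J/p}$, set

$$\mathcal V=\{(\sigma/\sqrt p,1):\sigma\in\{\pm1\}^p\},\qquad\vartheta=a\Big(Z_1,\dots,Z_p,-\sqrt p\,\frac{e_0+e_1}2\Big).$$

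The norm bounds follow from $|Z_l|\le J$. Moreover,

$$\operatorname{val}(\vartheta)=8h\sqrt J\Big(\frac1p\sum_l|Z_l|-\frac{e_0+e_1}2\Big).$$

By Hoeffding's inequality, the average is within $1/(8\sqrt J)$ of $e_b$ except with probability $2e^{-J}$. Define $\Pi_b$ by conditioning on this event. The conditions on $\operatorname{val}$ follow.

To compare the unconditioned priors, change one coordinate at a time from $Q_0$ to $Q_1$. Given the other coordinates, each query is equivalent to a draw from $\mathcal N(aZ_l/\sqrt p,1)$, whichever $v$ is queried. By sufficiency, the transcript is a randomized function of one draw from $\mathcal N(\omega Z_l,1)$, where $\omega=a\sqrt{\lfloor n\rfloor/p}$. Our assumption gives $2J\omega^2\le1$.

Up to sign, the two densities of this draw differ by $2\cdot4^{-J}$ times a finite difference of the standard normal density $\varphi$, of order $2J$ and step $\omega$. Their total variation is thus at most

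$$4^{-J}\omega^{2J}\|\varphi^{(2J)}\|_1\le4^{-J}\omega^{2J}\sqrt{(2J)!}\le4^{-J}.$$

The first inequality is Cauchy–Schwarz for Hermite polynomials. Summing over coordinates and accounting for the conditioning gives total variation at most $p4^{-J}+4e^{-J}\le1/(20T^2)$. □

For part (a), use scalar switches and set $S=10^{-4}$.

For part (b), we may assume $d\ge256mJ^5$, since otherwise (a) implies (b). Use Lemma 7 with $p=\lfloor d/(4J)\rfloor$, and set $S=p^2/(128J^2)$. Then $S\ge\max\{1,cd^2/J^4\}$.

In both parts a switch is available whenever $h\le1$ and $nh^2\le S$. For the rest of this appendix, redefine

$$\varepsilon=\sqrt{S/T},\qquad\tau=\min\{1/64,\ \sqrt\lambda\,\varepsilon,\ \varepsilon^{2\kappa_m}\}.$$

Let $\mathsf R$ be the algorithm's largest expected regret over all objectives and all instances constructed below. Regret means $P^i$ in (a) and $U^i$ in (b). We will show

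$$\mathsf R\ge T\tau/(400m).\tag{12}$$

### D.2 The Case $\tau^3\le\varepsilon^2$

This case always applies when $m\le3$. Take an $(n,\tau)$-switch with $n=\frac12\min\{T,S/\tau^2\}$, and put $G=\min\{1,\lambda\tau\}$. The bounds on $\tau$ give $Gn\ge T\tau/2$.

There is one *safe* arm with means $(0,G,0,\dots,0)$. For each $v\in\mathcal V$ there is a *probe* with means $(\langle\vartheta,v\rangle,0,\dots,0)$. Under $\Pi_0$, the safe arm is optimal and each probe costs $G$ in objective 2. Under $\Pi_1$, a probe is optimal and the safe arm costs at least $\tau$ in objective 1. Condition (1) holds because $G\le\lambda\tau$.

Let $\mathcal F$ be the event that probes are played at most $n$ times. It can be decided with at most $n$ queries to the switch, by stopping when a further probe is requested. Markov's inequality therefore gives

$$0.9\le\mathbb P_0(\mathcal F^c)+\mathbb P_1(\mathcal F)\le\frac{\mathsf R}{Gn}+\frac{2\mathsf R}{T\tau}\le\frac{4\mathsf R}{T\tau}.$$

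This proves (12) in this case.

### D.3 The Case $\tau^3>\varepsilon^2$

Here $m\ge4$ and $\varepsilon<1$. Put

$$r=m-3,\qquad N=\lfloor\tau^3/\varepsilon^2\rfloor,\qquad h=\varepsilon^2/\tau^2,\qquad n=\frac{T\tau^4}{2\varepsilon^2}.$$

Since $\varepsilon^2\ge\tau^{4-2^{-r}}$ and $\tau^2\le\lambda\varepsilon^2$, we have

$$1\le N\le\tau^{-(1-2^{-r})},\quad\lambda h\ge1,\quad\tau/2\le Nh\le\tau,\quad n\le T/2,\quad nh^2\le S.$$

Lemma 6 with $M=64/\tau$ supplies points $c_0,\dots,c_N$ with $\sum_k1/\gamma_k\le64m/\tau$. Their nonzero coordinate differences are at least $\sqrt\tau/8\ge\tau\ge h$.

**Arms.** Take an $(n,h)$-switch. Each level $j\in\{0,\dots,N\}$ contains safe arms and probes, with the following means.

| | Objective 2 | Objectives $3,\dots,m-1$ | Objective $m$ |
|---|---|---|---|
| Safe arm | $-jh$ | $c_j$ | $1$ |
| Probe $v\in\mathcal V$ | $-jh+\langle\vartheta,v\rangle$ | $c_j$ | $0$ |

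These means are linear in the features $j/N$, $c_j$, the indicator of being safe, and $v$ (set to zero for safe arms).

For $k\in\{0,\dots,N\}$ and $b\in\{0,1\}$, environment $(k,b)$ draws $\vartheta\sim\Pi_b$ and, independently, a parameter $\theta^1$ that selects level $k$. Let $\mathbb P_{k,b}$ be the law of the transcript. We will arrange the following.

- **(S1)** An optimal arm lies in level $k$. It is safe if $b=0$, and it is a probe attaining $\operatorname{val}(\vartheta)$ if $b=1$. Arms of level $j<k$ satisfy $-\Delta^2\le\lambda\Delta^1$.
- **(S2)** The law of $\theta^1$ is the same in $(0,0)$ and $(0,1)$. For each $b$ there is an event $\mathcal G_b$ with $\mathbb P_{0,b}(\mathcal G_b)\ge0.9$ on which $d\mathbb P_{k,b}/d\mathbb P_{0,b}\ge1/2$ for all $k$.

The description of the optimal arm in (S1) implies $\Delta^2\ge(j-k)h$ throughout level $j$.

**Objective 1 in part (a).** Give the probe of level $j$ position $q=2j-1$, and its safe arm position $q=2j$. For $k=0$, set $\mu^1=0$. Then (S1) is immediate. For $k\ge1$, put $q_0=2k-1-b$ and

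$$\mu^1=-h^2(q-q_0)(q-q_0-1).$$

Exactly the positions $q_0$ and $q_0+1$ maximize $\mu^1$, and they tie in objective 2. If $b=0$, objective $m$ selects the safe arm of level $k$. If $b=1$, the counter selects the probe of level $k$ over the safe arm of level $k-1$, and the latter has $\Delta^1=\Delta^2=0$. Every other arm of level $j<k$ has $\Delta^1\ge h^2(k-j)$, so $\lambda\Delta^1\ge(k-j)h\ge-\Delta^2$. This proves (S1).

The function $\mu^1$ is linear in $\phi=(1,q/(2N),q^2/(2N)^2)$, and $\|\phi\|^2\le3$. Its parameter has norm at most

$$4\sqrt6\,N^2h^2\le10\tau^2\le10\varepsilon=0.1/\sqrt T.$$

Under $\mathbb P_{0,b}$ we have $\mathbb E\|\sum_t\phi_ty_t^1\|^2\le3T$. Let $\mathcal G_b$ be the event that this norm is at most $\sqrt{30T}$, which has probability at least $0.9$. On it, every log-likelihood ratio is at least $-0.1\sqrt{30}-0.015>-\log2$. This proves (S2).

**Objective 1 in part (b).** Here $N\le1/\tau\le T^{1/3}$. Thus $B=\lceil\log_2(N+1)\rceil$ satisfies $B\le\min\{T,J-1\}$. Take $B$ independent strong $(T,\varepsilon)$-switches. Replace each arm by one copy for every tuple $(v_1,\dots,v_B)$ of their query vectors. Write $j_l$ for the $l$-th binary digit of $j$. In level $j$, set

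$$\mu^1=\sum_{l=1}^Bj_l\langle\vartheta_l,v_l\rangle,\qquad\vartheta_l\sim\Pi_{k_l}.$$

This is linear in the features $j_lv_l$. The best value in level $j$ is $\sum_lj_l\operatorname{val}(\vartheta_l)$, so level $k$ exceeds every other level by at least $\varepsilon$. Within level $k$, objective 2 selects the required arm. Since $\lambda\varepsilon\ge\tau\ge Nh$, (S1) holds.

Changing one switch at a time shows that $\mathbb P_{k,b}$ and $\mathbb P_{0,b}$ are within total variation $B/(20T^2)$. The $\mathbb P_{0,b}$-probability that their likelihood ratio is below $1/2$ is at most twice this. A union bound over $k$ proves (S2).

**Condition (1).** Consider an arm of level $j$ in environment $(k,b)$. All gaps in objectives $3,\dots,m$ have magnitude at most $1\le\lambda h$.

- If $j>k$, then $\Delta^2\ge h$, which covers all later objectives.
- If $j=k$, a gap can be negative only in objective $m$, and only for a safe arm with $b=1$. In that case $\Delta^2\ge h$.
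- If $j<k$, (S1) covers objective 2. The first nonzero counter gap is positive and at least $h$, which covers all later objectives.

**Costs.** Three kinds of pull incur regret.

1. In $(k,0)$, a probe of level $k$ costs $1$ in objective $m$.
2. In $(k,1)$ with $k\ge1$, a safe arm of level $k-1$ has $\Delta^2=\operatorname{val}(\vartheta)-h\ge0$. It costs $\gamma_k$ in the first objective where $c_k$ and $c_{k-1}$ differ.
3. In $(0,1)$, a safe arm of level $N$ costs at least $Nh$ in objective 2.

In each case all earlier gaps are nonnegative, and in part (a) they are exactly zero. So these costs count toward the relevant regret.

Let $n_{\rm probe}$ and $n_{\rm safe}$ be the total numbers of pulls of each type. Use (S2) to transfer the bound for each level to $\mathbb P_{0,b}$, and sum over levels:

$$\mathbb E_{0,0}[n_{\rm probe}\mathbb I_{\mathcal G_0}]\le2(N+1)\mathsf R,\qquad\mathbb E_{0,1}[n_{\rm safe}\mathbb I_{\mathcal G_1}]\le2\mathsf R\Big(\sum_k\frac1{\gamma_k}+\frac1{Nh}\Big).$$

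The event $\mathcal F=\{n_{\rm probe}\le n\}$ can be decided with at most $n$ queries to the switch in objective 2. On $\mathcal F$ we have $n_{\rm safe}\ge T/2$. Therefore

$$0.9\le\mathbb P_{0,0}(\mathcal F^c)+\mathbb P_{0,1}(\mathcal F)\le0.2+\frac{2(N+1)\mathsf R}n+\frac{4(64m+2)\mathsf R}{T\tau}.$$

Since $(N+1)/n\le4/(T\tau)$, this proves (12).

### D.4 Normalization

In part (a), the constructions use at most $m+3$ coordinates, with $\|x\|^2\le m+3$ and $\|\theta^i\|\le1$. In part (b), they use at most $J(p+1)+m\le d$ coordinates, with $\|x\|^2\le2J+m$ and $\|\theta^i\|\le13J^2$. Pad with zeros and normalize as at the start of this appendix. Substituting the respective values of $S$ into (12) gives (a) and (b). □
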